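# Locally Differentially Private Decentralized Bilevel Optimization with Minimax-Optimal Accuracy: Privacy Makes the Jacobian Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel algorithms with $p$ upper-level and $q$ lower-level variables avoid the $p\times q$ Jacobian by exchanging only vectors. We ask whether this saving is still free under pure local differential privacy, and show that it is not. For strongly convex problems of any order of smoothness, we determine the minimax error up to constants once each agent has $\max\{p,q\}/\epsilon$ records. The rate contains a term governed by the cost of privately estimating a Jacobian. A protocol that sends at most $pq$ bits can lose a factor $q/p$ in squared error, although it would lose nothing without privacy. We determine the tradeoff between error and communication up to logarithms. The optimal algorithm can run forever on a prescribed privacy budget.

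## 1. Introduction

In decentralized stochastic bilevel optimization (DSBO), $m$ agents solve

$$\min_{x\in\mathbb R^p}F(x)=f(x,y^*(x)),\qquad y^*(x)=\operatorname{argmin}_{y\in\mathbb R^q}g(x,y),\tag{1}$$

where

$$f=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim P_i}[h(x,y;\xi)],\qquad g=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim P_i}[l(x,y;\xi)].\tag{2}$$

The losses $h,l$ are known. The distributions $P_i$ are unknown and may differ, and agent $i$ holds $T$ independent records from $P_i$.

Chen & Wang (2024) solve (1) under local differential privacy (LDP) with a finite cumulative budget. Like Chen et al. (2023), they never form the Jacobian $\nabla^2_{xy}g$, which reduces the cost of an iteration from $pq$ to $\max\{p,q\}$. *Can the Jacobian also be removed from the cost of privacy?*

A small example shows the difficulty. Suppose the solution is $Jb$, where one agent's data determine a vector $b$ and another's determine a matrix $J$. Without privacy, it suffices to send $b$. With pure privacy, the noise variance in each coordinate of $b$ grows with $q$. The first agent could do better by releasing only the $p$ relevant directions, but it must first learn them, and they are the rows of $J$. We prove that interaction cannot remove this obstacle.

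### 1.1. Our Contributions

Define

$$\nu(d)=\frac1m\min\Big\{\frac d{T\epsilon},\frac{d^2}{T^2\epsilon^2}\Big\},$$

$$\mathcal R=\underbrace{\frac1{mT}}_{\text{sampling}}+\underbrace{\nu(p)}_{\text{upper level}}+\underbrace{\frac pq\,\nu(q)\min\{1,\nu(pq)\}}_{\text{Jacobian}}+\underbrace{\nu(q)^s}_{\text{nonlinearity}}.\tag{3}$$

Here $\nu(d)$ is the squared error of a private $d$-dimensional average, and $s$ is the order of smoothness.

1. We prove that the minimax value of $\mathbb E\|\hat x-x^*\|^2$ is $\Theta(\mathcal R)$, with no logarithmic gap. The lower bound allows arbitrary interaction and reuse of data.

2. We prove that privacy forces communication. For $p\le q$, a protocol that sends at most $pq$ bits has error $\Omega(pq/(mT^2\epsilon^2))$, however large $T$ is. This is $q/p$ times the single-level privacy cost $\nu(p)$.

3. We attain (3) on a data stream, with any prescribed budget over the infinite horizon. Under our assumptions, a finite budget requires neither a slower convergence exponent nor the removal of nested loops.

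*Table 1. Squared error for strongly convex $F$. The first row is Corollary 4.3 of Chen & Wang (2024), under their assumptions.*

| Algorithm | Squared error | Exchanges matrices | Budget |
|---|---|---|---|
| LDP-DSBO | $O(T^{-0.4})$, dimensions not tracked | No | finite |
| Algorithm 2 with $\Lambda=0$ | $O\big(\frac1{mT}+\nu(p)+\frac pq\nu(q)+\nu(q)^s\big)$ | No | $\epsilon$ |
| Algorithm 2 | $O(\mathcal R)$, optimal | Yes | $\epsilon$ |

### 1.2. Related Work

#### 1.2.1. Bilevel Optimization

Kornowski (2024) and Lowy & Liu (2025) study private bilevel optimization with a trusted curator. The bounds of Lowy & Liu do not depend on $q$, because the curator solves the lower level without noise. We know of no published minimax rate for (1) in the local model.

Our algorithm combines two classical devices. The first is an orthogonal correction (Chernozhukov et al., 2018), which El Khoury et al. (2026) use for non-private hypergradients. The second is extrapolation in the noise level (Cook & Stefanski, 1994). Terms resembling $\nu(q)^s$ are familiar from non-private estimation of smooth functionals (Koltchinskii & Zhilova, 2021).

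#### 1.2.2. Differential Privacy

Single-level optimization without a trusted server is studied by Lowy & Razaviyayn (2023) and Gao et al. (2024). For mean estimation, optimal local privacy is compatible with very short messages (Chen, Kairouz & Özgür, 2020). In our problem, privacy increases the communication needed for optimal accuracy.

Our lower bounds use the sparse mixtures of Barber & Duchi (2014). Lemma D.2 is a distributed data-processing inequality in the spirit of Braverman et al. (2016). Its proof uses ideas of Barnes et al. (2020) and Aras et al. (2019). The use of two-source extractors in Appendix D.4 goes back to McGregor et al. (2010).

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $D$ for the derivative. Positive constants $c,C$ depend only on $s,\mu,L$ below. Information is measured in nats.

## 2. Preliminaries

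### 2.1. Hypergradient Estimation

With all derivatives evaluated at $(x,y^*(x))$,

$$\nabla F(x)=\nabla_xf-\nabla^2_{xy}g\,z^*,\qquad z^*=(\nabla^2_{yy}g)^{-1}\nabla_yf.\tag{4}$$

Under Assumption 2.1, $\nabla F$ is $L_F$-Lipschitz for a constant $L_F\ge2\mu$ depending only on $\mu,L$ (Ghadimi & Wang, 2018, Lemma 2.2).

### 2.2. Assumptions

Fix an integer $s\ge1$ and constants $0<\mu\le\frac12$ and $L\ge4$.

**Assumption 2.1.** For all $x,y$ and all records:

1. $\nabla^2_{yy}l\succeq\mu I$, and $F$ is $\mu$-strongly convex.
2. The derivatives of $h$ of orders $2,\dots,s+1$ and of $l$ of orders $2,\dots,s+2$ are continuous and have norm at most $L$.
3. $\|\nabla_yh(x,y;\xi)\|$, $\|\nabla_xh(0,0;\xi)\|$ and $\|\nabla_yl(0,0;\xi)\|$ are at most $L$.
4. Changing the record changes each of $\nabla_xh$ and $\nabla_yl$ by at most $L(1+\|x\|)$.

**Assumption 2.2.** $2\le m\le T$, $0<\epsilon\le1$, and $T\epsilon\ge\max\{p,q\}$.

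The case $s=1$ is the usual order of smoothness in DSBO. Unlike Chen & Wang (2024), we require lower-level strong convexity for each record, and we bound Euclidean differences of gradients in place of their $\ell_1$ norms.

Assumption 2.1 gives $\|z^*\|\le L/\mu$ and $\|y^*(0)\|\le L/\mu$. Hence $\|x^*\|\le\|\nabla F(0)\|/\mu\le R_0:=(L+2L^2/\mu)/\mu$.

### 2.3. Local Differential Privacy

Agents broadcast messages for any finite number of rounds and may use private and shared randomness. The transcript $\Pi$ consists of the messages and the shared randomness. The output $\hat x$ is a function of $\Pi$.

**Definition 2.3.** A protocol is *$\epsilon$-LDP* if the following holds for each agent, for each fixed sequence of incoming messages and value of the shared randomness. Changing one of the agent's records changes the probability of any set of outgoing message sequences by a factor at most $e^\epsilon$.

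This is the notion used by Chen & Wang (2024). A protocol *uses $B$ bits* if its messages are prefix-free coded and their expected total length is at most $B$ for all $P_1,\dots,P_m$.

## 3. The Proposed Algorithm

**Private averages.** Suppose each agent has $n\le T$ vectors $v_j\in\mathbb R^d$, one per record, and a budget $\epsilon'\le\epsilon$. Each agent sends one of the following messages, and the $m$ messages are averaged.

- $\mathsf{Lap}$ applies when any two possible vectors differ by at most $r$. The agent sends its average plus noise with density proportional to $\exp(-n\epsilon'\|\cdot\|/r)$, as in Hardt & Talwar (2010).
- $\mathsf{Tilt}$ applies when $\|v_j\|\le r$, and adapts the randomizer of Duchi et al. (2018). Let $N=\lceil T\epsilon\rceil$ and $\tau=n\epsilon'/(4\lceil T\epsilon\rceil)$. The agent draws $\omega_1,\dots,\omega_N$ independently from the density
$$1+\frac{\tau}{nr}\sum_{j=1}^n\|v_j\|\operatorname{sign}\langle v_j,\omega\rangle\tag{5}$$
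relative to $\mathcal N(0,I_d)$. It sends $\frac{r\sqrt{\pi/2}}{\tau N}\sum_t\omega_t$.

**A fixed-point form of (4).** Fix $x$ with $\|x\|\le R_0$. Let $\varphi$ be smooth, concave and nondecreasing, with $\varphi(t)=t$ for $t\le L/\mu$ and $\varphi$ constant for $t\ge2L/\mu$. Put $\operatorname{cl}(z)=z\varphi(\|z\|)/\|z\|$, with $\operatorname{cl}(0)=0$. For $w=(c_yy,z)\in\mathbb R^{2q}$, where $c_y=2L(2L/\mu+1)/\mu$, define

$$\phi(w;\xi)=\Big(c_y\big(y-\tfrac1L\nabla_yl\big),\ \big(I-\tfrac1L\nabla^2_{yy}l\big)\operatorname{cl}(z)+\tfrac1L\nabla_yh\Big),$$

$$u(w;\xi)=\nabla_xh-\nabla^2_{xy}l\,\operatorname{cl}(z).$$

Let $\Phi$ and $U$ be their averages over a batch of $n$ records per agent. By Lemma A.2, $\Phi$ is a contraction with factor $\rho=1-\mu/(2L)$, and $\|Du\|\le C_u$ for a constant $C_u$. At the fixed point $w^*$ of $\Phi$, the value $U(w^*)$ is the empirical hypergradient.

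For every matrix $\Lambda\in\mathbb R^{p\times2q}$, the function

$$\Psi(w)=U(w)+\Lambda(\Phi(w)-w)\tag{6}$$

satisfies $\Psi(w^*)=U(w^*)$. We choose $\Lambda$ so that $\Psi$ is nearly flat near $w^*$, and therefore insensitive to privacy noise in $w$. The second block of the ideal $\Lambda$ is $-L\nabla^2_{xy}g(\nabla^2_{yy}g)^{-1}$, a multiple of the transposed Jacobian of $y^*$.

Set
$$K=\Big\lceil\frac{2\log T}{\log(1/\rho)}\Big\rceil,\quad\beta=\rho^{1/(4s)},\quad\epsilon_0=\frac{\epsilon}{2s+2},\quad\epsilon_k=(1-\beta)\beta^{K-k}\epsilon_0\quad(1\le k\le K).$$
A *run at level $\lambda$* starts from $w_0=0$. For $k=1,\dots,K$, it sets $w_k$ to the $\mathsf{Lap}$ average of $\phi(w_{k-1};\xi)$ with budget $\epsilon_k/\lambda$.

**Algorithm 1** (Subroutine for estimating $\nabla F(x)$ from one batch)

1. Perform a run at level 1, with endpoint $\tilde w$.
2. Set $\Lambda=0$. If $s\ge2$, repeat for $k=1,\dots,K$:
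   - Average $Du(\tilde w;\xi)+\Lambda D\phi(\tilde w;\xi)$, viewed as a vector in $\mathbb R^{2pq}$, with budget $\epsilon_k$. Use $\mathsf{Lap}$ if $pq\le T\epsilon$ and $\mathsf{Tilt}$ otherwise.
   - Replace $\Lambda$ by the Frobenius projection of the result onto $\{\|\Lambda\|\le C_u/(1-\rho)\}$.
3. For $\lambda=1,\dots,s$, perform a run at level $\lambda$ with fresh noise. At its endpoint $w$, let $\hat u_\lambda$ be the $\mathsf{Lap}$ average of $u(w;\xi)+\Lambda(\phi(w;\xi)-w)$ with budget $\epsilon_0$.
4. Output $\hat u=\sum_{\lambda=1}^s(-1)^{\lambda-1}\binom s\lambda\hat u_\lambda$.

**Algorithm 2** (LDP algorithm for DSBO)

1. Set $\rho_F=1-\mu/L_F$ and $\gamma=\rho_F^{1/(2s+2)}$. Let $M$ be the least nonnegative integer with $(1-\gamma)\gamma^MT<1$.
2. Each agent forms disjoint batches of sizes $n_j=\lfloor(1-\gamma)\gamma^{M-j}T\rfloor$, for $j=1,\dots,M$.
3. Set $x_0=0$. For $j=1,\dots,M$, obtain $\hat u$ from Algorithm 1 at $x_{j-1}$ on batch $j$. Let $x_j$ be the projection of $x_{j-1}-\hat u/L_F$ onto $\{\|x\|\le R_0\}$.
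4. Output $\hat x=x_M$.

## 4. Main Results

Assumption 2.2 is in force throughout.

### 4.1. Convergence Rate and Privacy of Algorithm 2

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 2 is $\epsilon$-LDP and satisfies $\mathbb E\|\hat x-x^*\|^2\le C\mathcal R$. If $\Lambda$ is kept at zero, the same holds with $\min\{1,\nu(pq)\}$ replaced by 1 in (3).*

**Corollary 4.2.** *Suppose that at each time step every agent receives one record and exchanges one message with each neighbor in a graph of diameter $\Delta$. There is a protocol with cumulative budget $\epsilon$ over the infinite horizon whose error is at most $C\mathcal R$ at every time $T$ satisfying $T\ge C\max\{m,p/\epsilon,q/\epsilon,\Delta\log^2T\}$.*

### 4.2. The Price of Differential Privacy

**Theorem 4.3.** *There are losses $h,l$ such that every $\epsilon$-LDP protocol has $\mathbb E\|\hat x-x^*\|^2\ge c\mathcal R$ for some distributions satisfying Assumption 2.1. The first three terms of (3) are necessary even for quadratic losses with $\nabla^2_{yy}l=I$.*

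**Theorem 4.4.** *Let $p\le q$ and $B\le mpq$, and put*

$$\mathcal R_B=\mathcal R+\frac{pq}{mT^2\epsilon^2}\min\Big\{1,\frac{pq}B\Big\}.$$

*(1) Every $\epsilon$-LDP protocol using $B$ bits has worst-case error at least $c\mathcal R_B$.*

*(2) If $B\ge Cmq\log^3T$, some $\epsilon$-LDP protocol using $B$ bits has error at most $C\mathcal R_B\log^2T$.*

*(3) Without privacy, $Cmq\log^3T$ bits suffice for the optimal error $C/(mT)$.*

**Corollary 4.5.** *For fixed $m$, the non-private rate $1/T$ is attainable if and only if, up to constants,*

$$T\ \ge\ \frac{p^2}{\epsilon^2}+\frac{pq}{\epsilon^{4/3}}+\Big(\frac q\epsilon\Big)^{2s/(2s-1)}.$$

*For $p\le q$, a protocol using $pq$ bits also needs $T=\Omega(pq/\epsilon^2)$.*

## 5. Examples and Limitations

For $s=1$, rate (3) is of order $\frac1{mT}+\frac{(p+q)^2}{mT^2\epsilon^2}$, and exchanging vectors is optimal. One more derivative changes this. If $s\ge2$, $p\le q$ and $T\epsilon\ge q^2$, the optimal rate is the single-level rate $\frac1{mT}+\nu(p)$, which does not involve $q$. A protocol using $pq$ bits still pays $\frac qp\nu(p)$.

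The gap also occurs at constant privacy. Take $s=2$, $\epsilon=1$ and $(m,p,q,T)=(n^2,n^3,n^4,n^6)$. Without privacy, $O(n^6\log^3n)$ bits give the optimal error $\Theta(n^{-8})$. Algorithm 2 attains the same error privately, but every private protocol that does so needs $\Omega(n^8)$ bits. With only $n^7$ bits, the error is $\Omega(n^{-7})$.

We do not determine the rate for $T\epsilon<\max\{p,q\}$, the dependence on $L/\mu$, or the rates for merely convex and nonconvex $F$. The lower bounds concern pure, information-theoretic privacy.

## Outline

Appendix A contains auxiliary lemmas, and Appendix B analyzes Algorithm 1. Appendices C, D and E prove Theorems 4.1, 4.3 and 4.4. Appendix F proves the corollaries.

## A. Auxiliary Lemmas

We use the following known results.

- **(F1)** If $X\in\mathbb R^d$ is spherically symmetric and log-concave, its Poincaré constant is at most a universal constant times $\mathbb E\|X\|^2/d$ (Bobkov, 2003).
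- **(F2)** For independent $X_1,\dots,X_k\in\mathbb R^d$, the differential entropy of $k^{-1/2}\sum X_i$ is at least the average of their entropies (the Shannon–Stam inequality).
- **(F3)** If the densities of these $X_i$ are at most $A^d$, the density of $k^{-1/2}\sum X_i$ is at most $(\sqrt eA)^d$ (Bobkov & Chistyakov, 2015, at Rényi order $\infty$).

**Lemma A.1.** *Both private averages are unbiased and $\epsilon'$-private. Put $\sigma=r/(\sqrt m\,n\epsilon')$.*

*(i) The error $\zeta$ of $\mathsf{Lap}$ satisfies $(\mathbb E\|\zeta\|^{2s})^{1/(2s)}\le Cd\sigma$ and has Poincaré constant at most $Cd\sigma^2$.*

*(ii) With any number $1\le N\le\lceil T\epsilon\rceil$ of draws, $\mathsf{Tilt}$ has mean squared error at most $Cd\sigma^2(T\epsilon)^2/N$.*

*Proof.* (i) Privacy follows from the triangle inequality. Each agent's noise is spherically symmetric, and its norm is $r/(n\epsilon')$ times a Gamma variable of shape $d$. The Khintchine–Kahane inequality gives the moment bound. Fact (F1) and tensorization over the agents give the Poincaré constant.

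(ii) The density (5) lies in $[\frac34,\frac54]$, and one record changes it by at most $2\tau/n$. The draws therefore cost at most $4\tau N/n\le\epsilon'$. Unbiasedness follows from the Gaussian identity $\mathbb E[\omega\|v\|\operatorname{sign}\langle v,\omega\rangle]=\sqrt{2/\pi}\,v$. The perturbation in (5) is odd, so $\mathbb E\|\omega_t\|^2=d$. The mean squared error is thus at most $\pi r^2d/(2\tau^2Nm)$. □

**Lemma A.2.** *We have $\|D\phi\|\le\rho$. The derivatives of $\phi$ and $u$ of orders $1,\dots,s$ are bounded by $C$, and changing the record changes $\phi$ and $u$ by at most $C$. Moreover, $\|w^*\|\le C$ and*
$$\mathbb E\|U(w^*)-\nabla F(x)\|^2\le C/(mn).$$

*Proof.* The eigenvalues of $D\operatorname{cl}(z)$ are $\varphi'(\|z\|)$ and $\varphi(\|z\|)/\|z\|$, both in $[0,1]$. Also $\|\operatorname{cl}\|\le2L/\mu$, and the higher derivatives of this radial map have bounds independent of $q$.

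The matrix $D\phi$ is block triangular. Its diagonal blocks have norm at most $1-\mu/L$, and its other block has norm at most $(2L/\mu+1)/c_y=\mu/(2L)$. Hence $\|D\phi\|\le\rho$. The other bounds on $\phi$ and $u$ follow from Assumption 2.1 and the product rule. Contraction gives $\|w^*\|\le\|\Phi(0)\|/(1-\rho)\le C$.

Let $\bar w=(c_yy^*(x),z^*)$. Since $\operatorname{cl}(z^*)=z^*$, we have $\mathbb E\Phi(\bar w)=\bar w$ and $\mathbb EU(\bar w)=\nabla F(x)$. Both averages have variance at most $C/(mn)$. The last claim follows because $U$ is Lipschitz and $\|w^*-\bar w\|\le\|\Phi(\bar w)-\bar w\|/(1-\rho)$. □

## B. Results of Algorithm 1

Put $\Gamma=T/n\ge1$ and $\eta=\Gamma\sqrt{\nu(q)}$. Assumption 2.2 gives $\eta\ge T^{-3/2}\ge\rho^K$. In Lemmas B.1–B.3 we condition on the batch.

A run has the form
$$w_k(\lambda)=\Phi(w_{k-1}(\lambda))+\lambda\zeta_k,$$
which defines it for all real $\lambda\ge0$. The $\zeta_k$ are independent. By Lemma A.1, $\|\zeta_k\|$ has $L^{2s}$ norm at most $C\eta\beta^{-(K-k)}$, and $\zeta_k$ has Poincaré constant at most $C\eta^2\beta^{-2(K-k)}/q$.

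**Lemma B.1 (Bias).** *For $0\le\lambda\le s$, we have $\mathbb E\|w_K(\lambda)-w^*\|^2\le C\eta^2$. Moreover,*
$$\|\mathbb E[\hat u\mid\Lambda]-U(w^*)\|\le C(\eta^s+T^{-2}).$$

*Proof.* Define $A_0=0$ and $A_k=\beta^2A_{k-1}+\|\zeta_k\|$. By Minkowski's inequality, $A_K$ has $L^{2s}$ norm at most $C\eta\sum_k\beta^{K-k}\le C\eta$.

We claim that, for $1\le j\le s$ and all $k$ and $\lambda$,
$$\|\partial_\lambda^jw_k\|\le C_jA_k^j.\tag{7}$$
For $j=1$ this holds with $C_1=1$, since $\rho\le\beta^2$. For $j\ge2$, use induction on $j$ and then on $k$. In the chain rule, only one term contains $\partial^j_\lambda w_{k-1}$, and its coefficient is $D\Phi$. Therefore
$$\|\partial_\lambda^jw_k\|\le(\rho C_j+C_j')A_{k-1}^j,$$
where $C_j'$ is determined by $C_1,\dots,C_{j-1}$ and Lemma A.2. Since $A_k^j\ge\beta^{2s}A_{k-1}^j=\sqrt\rho A_{k-1}^j$, the choice $C_j=C_j'/(\sqrt\rho-\rho)$ proves (7).

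We also have $\|w_K(0)-w^*\|\le C\rho^K\le CT^{-2}$. With (7) for $j=1$, this proves the first assertion.

Let $G(\lambda)=\Psi(w_K(\lambda))$. Since $\|\Lambda\|\le C$, the chain rule and (7) give $\|G^{(s)}\|\le CA_K^s$. The expression
$$G(0)-\sum_{\lambda=1}^s(-1)^{\lambda-1}\binom s\lambda G(\lambda)$$
is, up to sign, an $s$-th finite difference, so its norm is at most $CA_K^s$. Take expectations and use $\Psi(w^*)=U(w^*)$. □

**Lemma B.2 (Flatness).** *We always have $\|D\Psi\|_F^2\le Cp$. If $s\ge2$, then for $0\le\lambda\le s$,*
$$\mathbb E\|D\Psi(w_K(\lambda))\|_F^2\le Cp\,\Gamma^2\nu(pq).$$

*Proof.* The first bound holds because $D\Psi$ has $p$ rows and bounded operator norm.

The map $\Lambda\mapsto DU(\tilde w)+\Lambda D\Phi(\tilde w)$ is a $\rho$-contraction in Frobenius norm. Its fixed point $\tilde\Lambda=DU(\tilde w)(I-D\Phi(\tilde w))^{-1}$ lies in the convex set onto which we project.

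The matrices being averaged have Frobenius norm at most $C\sqrt p$. By Lemma A.1, the noise at step $k$ has mean square at most $Cp\,\Gamma^2\nu(pq)\beta^{-2(K-k)}$. Unrolling the contraction gives
$$\big(\mathbb E\|\Lambda-\tilde\Lambda\|_F^2\big)^{1/2}\le C\sqrt p\Big(\rho^K+\Gamma\sqrt{\nu(pq)}\sum_k(\rho/\beta)^{K-k}\Big)\le C\Gamma\sqrt{p\,\nu(pq)}.$$

Now $D\Psi(\tilde w)=(\tilde\Lambda-\Lambda)(I-D\Phi(\tilde w))$, and $D\Psi$ is $C$-Lipschitz in operator norm. Hence
$$\|D\Psi(w)\|_F\le2\|\Lambda-\tilde\Lambda\|_F+C\sqrt p\,\|w-\tilde w\|.$$
Apply Lemma B.1 to both $\tilde w$ and $w_K(\lambda)$, and use $\nu(q)\le\nu(pq)$. □

**Lemma B.3 (Variance).** *For $1\le\lambda\le s$,*
$$\operatorname{tr}\operatorname{Cov}\big(\Psi(w_K(\lambda))\mid\Lambda\big)\le\frac{C\eta^2}q\,\mathbb E\big[\|D\Psi(w_K(\lambda))\|_F^2\mid\Lambda\big].$$

*Proof.* The derivative of $w_K$ with respect to $\zeta_k$ has operator norm at most $\lambda\rho^{K-k}$. Apply the tensorized Poincaré inequality to each coordinate of $\Psi(w_K)$, and sum over the coordinates. The resulting series $\sum_k(\rho/\beta)^{2(K-k)}$ is bounded. □

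The final $p$-dimensional averages add variance at most $C\Gamma^2\nu(p)$. Combining Lemmas A.2 and B.1–B.3, we obtain

$$\mathbb E\|\hat u-\nabla F(x)\|^2\le C\,\Gamma^{2s+2}\mathcal R.\tag{8}$$

For $s=1$, this uses only $\|D\Psi\|_F^2\le Cp$ and $\frac pq\nu(q)=\sqrt{\nu(p)\nu(q)}\le\nu(p)+\nu(q)$. For $\Lambda=0$, the same bound on $D\Psi$ gives (8) with the minimum in (3) replaced by 1.

## C. Proof of Theorem 4.1

Algorithm 1 has $s+1$ runs, at most one matrix loop, and $s$ final averages. Each costs at most $\epsilon_0$, so adaptive composition gives budget $\epsilon$. Since $\sum_jn_j\le T$ and the batches are disjoint, Algorithm 2 is $\epsilon$-LDP.

An exact projected gradient step contracts the distance to $x^*$ by $\rho_F$. Batch $j$ is independent of $x_{j-1}$, and $T/n_j\le C\gamma^{-(M-j)}$. By (8) and Minkowski's inequality,

$$\big(\mathbb E\|x_M-x^*\|^2\big)^{1/2}\le\rho_F^MR_0+C\sqrt{\mathcal R}\sum_{j=1}^M\big(\rho_F\gamma^{-(s+1)}\big)^{M-j}.$$

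The series has ratio $\sqrt{\rho_F}<1$. Also $\rho_F^M\le\gamma^M\le C/T\le C/\sqrt{mT}$. The variant with $\Lambda=0$ follows in the same way. □

## D. Proof of Theorem 4.3

It suffices to prove a lower bound for each term of (3). If $p>q$, the last two terms are at most $\nu(p)$, so for those terms we assume $p\le q$.

### D.1. What a Transcript Reveals

Give agent $i$ a hidden parameter $\theta_i$. Each of its records independently equals a fixed function of $\theta_i$ with probability $\alpha_i$, and equals zero otherwise.

**Lemma D.1.** *The likelihood of the transcript has the form $\prod_i\mathcal L_i(\Pi,\theta_i)$, where $e^{-\alpha_iT\epsilon}\le\mathcal L_i\le e^{2\alpha_iT\epsilon}$.*

*Proof.* Take densities relative to the law of the transcript on all-zero data. Grouping the conditional densities of the messages by sender gives one factor per agent. If agent $i$ has $k$ records that depend on $\theta_i$, its factor lies in $[e^{-k\epsilon},e^{k\epsilon}]$. For binomial $k$, we have $\mathbb Ee^{k\epsilon}\le e^{\alpha_iT(e^\epsilon-1)}\le e^{2\alpha_iT\epsilon}$. Jensen's inequality gives $\mathbb Ee^{-k\epsilon}\ge e^{-\alpha_iT\epsilon}$. □

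In particular, groups of agents with independent parameters remain independent given $\Pi$.

**Lemma D.2.** *Let a group of $k$ agents have a common $\alpha_i=\alpha$ and parameters $\theta_i=\theta_0+Z_i\in\mathbb R^d$. Here $Z_i\sim\mathcal N(0,I)$ and $\theta_0\sim\mathcal N(0,(v-\frac1k)I)$, with $\frac1k\le v\le1$, are independent of each other and of the other agents' parameters. Let $\bar\theta$ be the group average and $\Sigma=\operatorname{Cov}(\bar\theta\mid\Pi)$. Then*

$$\tfrac1d\,\mathbb E\log\det\Sigma\ge\log v-2v\mathcal I/d,$$

*with $\mathcal I=3k\alpha T\epsilon$. If the protocol uses $B$ bits, this also holds with $\mathcal I=B$.*

*Proof.* By Lemma D.1, the $Z_i$ are independent given $(\theta_0,\Pi)$, and each has density at most $e^{3\alpha T\epsilon}$ relative to its prior. Thus $I_i=I(Z_i;\Pi\mid\theta_0)\le3\alpha T\epsilon$. Moreover, $\sum_iI_i=I(Z_1,\dots,Z_k;\Pi\mid\theta_0)$, which is at most $B$ for a $B$-bit protocol. In either case $\sum_iI_i\le\mathcal I$.

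Let $\hat Z_i=\mathbb E[Z_i\mid\theta_0,\Pi]$. Differentiating the Gaussian density shows that the gradient of the log-likelihood in $\theta_0$ is $\sum_i\hat Z_i$. For $i\ne j$, conditional independence gives
$$\mathbb E\langle\hat Z_i,\hat Z_j\rangle=\mathbb E\langle Z_i,Z_j\rangle=0.$$
A distribution with mean $a$ has relative entropy at least $\|a\|^2/2$ from $\mathcal N(0,I)$, so $\mathbb E\|\hat Z_i\|^2\le2I_i$. The Gaussian logarithmic Sobolev inequality, applied to the posterior of $\theta_0$, now yields
$$I(\theta_0;\Pi)\le\tfrac12\big(v-\tfrac1k\big)\,\mathbb E\Big\|\sum_i\hat Z_i\Big\|^2\le\big(v-\tfrac1k\big)\mathcal I.$$

Applying (F2) conditionally gives $I(\sum_iZ_i;\Pi\mid\theta_0)\le\mathcal I/k$. By the chain rule, $I(\bar\theta;\Pi)\le v\mathcal I$. The claim follows because $\bar\theta\sim\mathcal N(0,vI)$ and Gaussians maximize entropy for a given covariance. □

**Truncation.** Regard $\theta_i$ as a vector or matrix whose longer side is $d'$. Put $E_i=\theta_i\mathbf 1\{\|\theta_i\|>c_0\sqrt{d'}\}$, and use the record
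$$(\theta_i-E_i)/(c_0\sqrt{d'}),\tag{9}$$
which has operator norm at most 1.

Since $\mathbb E\|\theta_i\|\le2\sqrt{2d'}$, the Markov and Cauchy–Schwarz inequalities give $\mathbb E\|E_i\|_F^2\le\delta d$, where $\delta=e^{-12}/36$ and $c_0$ is a large absolute constant. Each $E_i$ is centered, and distinct $\theta_i$ have correlation at most $v-1/k$. Expansion in Hermite polynomials gives $\mathbb E\langle E_i,E_j\rangle\le(v-1/k)\delta d$ for $i\ne j$. Their average therefore satisfies

$$\mathbb E\|\bar E\|_F^2\le\delta vd.\tag{10}$$

### D.2. The Sampling and Upper-Level Terms

Let records be triples $(a,b,J)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^{p\times q}$, each component of norm at most 1. Take

$$h=\tfrac12\|x\|^2-a^\top x-b^\top y,\qquad l=\tfrac12\|y\|^2-x^\top Jy.$$

Assumption 2.1 holds. If $a_*,b_*,J_*$ are the means under $\frac1m\sum_iP_i$, then

$$x^*=a_*+J_*b_*.$$

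Take $b=J=0$. With $a\in\{\pm e_1\}$, the problem is to estimate the bias of a coin from $mT$ tosses, which has minimax squared error $\Omega(1/(mT))$.

Next, generate $a$ by (9), with $k=m$, $d=p$, $v=1/m$ and $\alpha=p/(T\epsilon)$. Then $v\mathcal I=3p$. By Lemma D.2, the AM–GM inequality and Jensen's inequality, every estimator of $\bar\theta$ has Bayes risk at least $\mathbb E\operatorname{tr}\Sigma\ge e^{-6}p/m$. Since $x^*=\alpha(\bar\theta-\bar E)/(c_0\sqrt p)$, the triangle inequality and (10) give risk at least $c\alpha^2/m=c\nu(p)$.

### D.3. The Jacobian Term

Keep these losses and set $a=0$. Split the agents into groups of sizes $m_1,m_2\ge m/3$. Both use (9), with independent priors.

- Group 1 has $J=0$ and generates $b$, with $d=q$, $v_1=1/m_1$ and $\alpha_1=q/(T\epsilon)$.
- Group 2 has $b=0$ and generates $J$, with $d=pq$. If $pq\le T\epsilon$, take $v_2=1/m_2$ and $\alpha_2=pq/(T\epsilon)$. Otherwise take $v_2=\min\{1,pq/(m_2T\epsilon)\}$ and $\alpha_2=1$.

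In every case $v\mathcal I\le3d$. Write $\bar b,\bar J$ for the untruncated group averages, and $\Sigma_b,\Sigma_J$ for their covariances given $\Pi$, with $\bar J$ listed row by row.

Independent random vectors $X,Y$ satisfy $\operatorname{Var}\langle X,Y\rangle\ge\operatorname{tr}(\operatorname{Cov}X\operatorname{Cov}Y)$. Since $\bar b$ and $\bar J$ are independent given $\Pi$, we can apply this to each row of $\bar J$:

$$\operatorname{tr}\operatorname{Cov}(\bar J\bar b\mid\Pi)\ge\operatorname{tr}\big(\Sigma_J(I_p\otimes\Sigma_b)\big)\ge pq\,(\det\Sigma_J)^{1/(pq)}(\det\Sigma_b)^{1/q}.$$

The last step is AM–GM, and it holds however the protocol orients the two covariances. By Jensen's inequality and Lemma D.2, every estimator of $\bar J\bar b$ has Bayes risk at least $e^{-12}pq\,v_1v_2$.

Truncation changes the product by $\bar E_J\bar b+\bar J\bar E_b-\bar E_J\bar E_b$. In each term, the vector $Y$ is spherically symmetric and independent of the matrix $X$, so $\mathbb E\|XY\|^2=\mathbb E\|X\|_F^2\,\mathbb E\|Y\|^2/q$. By (10), the change has $L^2$ norm at most
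$$3\sqrt{\delta pq\,v_1v_2}=\tfrac12e^{-6}\sqrt{pq\,v_1v_2}.$$

Finally,
$$x^*=\frac{m_1m_2}{m^2}\,\frac{\alpha_1\alpha_2}{c_0^2q}\,(\bar J-\bar E_J)(\bar b-\bar E_b).$$
Its Bayes risk is therefore at least

$$c\,\frac pq\,\alpha_1^2v_1\,\alpha_2^2v_2\ \ge\ c\,\frac pq\,\nu(q)\,\alpha_2^2v_2.\tag{11}$$

Our choices give $\alpha_2^2v_2\ge\min\{1,\nu(pq)\}$.

### D.4. The Nonlinearity Term

If $q=1$, this term is at most $\nu(p)$. Otherwise put $d=\lfloor q/2\rfloor$ and $\alpha=d/(T\epsilon)$, and keep the two groups.

Let the $\theta_i$ be independent and uniform on $[-1,1]^d$. A nonzero record of an agent in group $j$ is the vector $\xi\in\mathbb R^q$ with $\theta_i/\sqrt d$ in the $j$-th block of $d$ coordinates and zeros elsewhere. Take $l=\frac12\|y\|^2-\xi^\top y$. Then $y^*$ does not depend on $x$, and its $j$-th block is

$$\frac{\alpha\sqrt{m_j}}{m\sqrt d}\,S_j,\qquad S_j=m_j^{-1/2}\sum_{i\in\text{group }j}\theta_i.\tag{12}$$

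Given $\Pi$, the $\theta_i$ are independent with densities at most $(e^3/2)^d$, by Lemma D.1. By (F3), $S_1$ and $S_2$ are then independent with densities at most $17^d$.

**A sign that the transcript cannot predict.** Chebyshev's inequality in each coordinate gives $\mathbb P[S_j\in[-1,1]^d]\ge(2/3)^d$. Divide this cube into $k^d$ cells of side $\ell=2/k$, where $k$ is an absolute constant chosen below.

Join two cells if their centers are within $2\ell\sqrt d$. By comparing volumes, each cell is within this distance of at most $(2.5\sqrt{2\pi e})^d\le11^d$ cells, including itself. Greedy coloring thus gives a family $\mathcal C_j$ of pairwise unjoined cells that contains $S_j$ with prior probability at least $(2/33)^d$.

Index rows and columns of a Hadamard matrix $H$ of order at most $2k^d$ by cells. Let $\sigma=H_{ab}$ if $S_1\in a\in\mathcal C_1$ and $S_2\in b\in\mathcal C_2$, and let $\sigma=0$ otherwise. Then $\mathbb E\sigma^2\ge(2/33)^{2d}$.

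Each cell has posterior probability at most $(34/k)^d$. The two vectors of posterior cell probabilities therefore have squared norm at most $(34/k)^d$. Since $\|H\|\le\sqrt{2k^d}$, a large enough $k$ gives
$$|\mathbb E[\sigma\mid\Pi]|\le\sqrt2\,(34/\sqrt k)^d\le\tfrac14\mathbb E\sigma^2.$$
Hence every function $t(\Pi)\in[-1,1]$ satisfies

$$\mathbb E[(t-\sigma)^2\mid\sigma\ne0]\ge1-\frac{2\,\mathbb E[t\sigma]}{\mathbb E\sigma^2}\ge\frac12.\tag{13}$$

The same holds for real-valued $t$, since clipping to $[-1,1]$ only reduces this error.

**Encoding the sign in $x^*$.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,\frac14]$ and to 0 on $[1,\infty)$. For a cell $a$ with center $o_a$, put $\chi_a(S)=\chi(\|S-o_a\|^2/(\ell^2d))$. This function equals 1 on $a$, and the supports within each family are disjoint.

Using the scaling (12), regard $\sum_{a\in\mathcal C_1,b\in\mathcal C_2}H_{ab}\chi_a(S_1)\chi_b(S_2)$ as a function $\psi(y)$. With $r=\alpha/\sqrt m\le1$, it satisfies $|\psi|\le1$ and $\|D^j\psi\|\le Cr^{-j}$ for $j\le s+1$. Also $\psi(y^*)=\sigma$ whenever $\sigma\ne0$.

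Let $\vartheta$ be smooth and compactly supported, with $\vartheta(t)=t$ on $[-1,1]$. Set
$$h(x,y)=\tfrac12\|x\|^2-c_1r^{s+1}\vartheta(x_1/r)\psi(y).$$
The derivatives of the second term up to order $s+1$ are at most $Cc_1$. For a small constant $c_1\le1$, Assumption 2.1 holds, and $x^*=c_1r^s\psi(y^*)e_1$. By (13), some instance has risk at least $c_1^2r^{2s}/2\ge c\nu(q)^s$. □

## E. Proof of Theorem 4.4

(1) In Appendix D.3, take instead $\alpha_2=1$ and $v_2=\max\{1/m_2,\min\{1,pq/B\}\}$. Since $B\le mpq\le3m_2pq$, we have $v_2B\le3pq$. Apply Lemma D.2 to group 2 with $\mathcal I=B$. Then (11) gives the additional term of $\mathcal R_B$, and Theorem 4.3 gives the rest.

(2) Round every coordinate of every vector message to a multiple of $T^{-3}$. This is post-processing, so privacy is preserved. By contraction, it moves the endpoint of a run by at most $CT^{-2}$. The error bound for $\tilde w$ is therefore unchanged, and for a given $\Lambda$ the output $\hat u$ moves by at most $CT^{-2}$.

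These messages have second moments polynomial in $T$, so each coordinate costs $O(\log T)$ expected bits. There are $O(\log^2T)$ vector averages. Their total cost is $O(mq\log^3T)$, which is at most $B/2$.

In the matrix loop, always use $\mathsf{Tilt}$, with $N=\min\{\lceil T\epsilon\rceil,\lfloor B/(2mMK)\rfloor\}\ge1$ draws. (If $M=0$, nothing is sent.) One bit implements a draw. Given a shared Gaussian vector $Z$, the agent selects $Z$ with probability equal to half of (5) at $Z$, and selects $-Z$ otherwise. Because the perturbation in (5) is odd, this has the required law. The privacy bound of Lemma A.1 holds for each fixed $Z$. These draws cost at most $B/2$ bits in total.

In Lemma B.2, $\nu(pq)$ is now replaced by
$$\frac{pq}{mN}\le C\Big(\frac{pq}{mT\epsilon}+\frac{pq\log^2T}B\Big).$$
Since $\frac{pq}{mT\epsilon}\le\nu(pq)+\frac1m\le\nu(pq)+\frac{pq}B$, Appendices B and C give error at most $C\mathcal R_B\log^2T$.

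(3) Keep $\Lambda=0$, omit the noise, and round as above. Lemma A.2 gives squared hypergradient error at most $C/(mn)+CT^{-4}$. Appendix C then gives error at most $C/(mT)$. □

## F. Proofs of Corollaries 4.2 and 4.5

*Corollary 4.2.* For each $k$, apply Algorithm 2 to the $2^k$ records that each agent receives in $(2^k,2^{k+1}]$. Carry out this computation during $(2^{k+1},2^{k+2}]$, skipping values of $k$ for which Assumption 2.2 fails or the time does not suffice. It needs $O(k^2)$ averages, and each takes at most $\Delta$ steps by relaying messages that are already private. Every record belongs to one computation, so the cumulative budget is $\epsilon$.

At a time $T$ as in the statement, the latest completed computation used at least $T/8$ records per agent. Replacing $T$ by $T/8$ increases (3) by at most a constant factor. □

*Corollary 4.5.* For fixed $m$, the Jacobian term has order
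$$\min\Big\{\frac{pq}{T^2\epsilon^2},\frac{p^3q^3}{T^4\epsilon^4}\Big\}.$$
This is $O(1/T)$ exactly when $T$ is at least of order $pq\min\{\epsilon^{-2},\epsilon^{-4/3}\}=pq\,\epsilon^{-4/3}$. The terms $\nu(p)$ and $\nu(q)^s$ give the other two thresholds. The last statement follows from Theorem 4.4(1). □
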